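# Capacity Margin and Information Beyond One Hop: Nearly Tight Worst-Case Delay Bounds for VIP Control in Named Data Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enhanced Virtual Interest Packet (VIP) algorithms seek lower delay by using spare capacity and information from beyond one hop. We determine what these two resources can achieve in the virtual plane, in the worst case. Consider a network with $N$ nodes and diameter $\Delta$, in which control information travels $R\le\Delta$ hops per slot. With $\kappa\ge1$ times the bandwidth and storage, any centralized forwarding, caching and congestion control algorithm can be replaced by a randomized distributed one. For fixed $\kappa$, the expected total delay, plus linear penalties for dropped requests, grows by a factor $O((\Delta/R)^{1/\lfloor\kappa\rfloor}\log N)$. Message size and computation are not restricted. Conversely, for some networks with object-dependent forwarding restrictions and correlated demand, every distributed algorithm loses a factor $\Omega((\Delta/R)^{1/\lfloor\kappa\rfloor})$. We also show that, for fixed non-integer $\kappa$, the best competitive ratio for total delay against the offline optimum is $\Theta(L^{1/\lfloor\kappa\rfloor})$ over cacheless networks with at most $L$ links of equal capacity.

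## I. Introduction

Named Data Networking (NDN) allows a request to be answered by any node that holds the requested object. User delay therefore depends jointly on forwarding and caching. The VIP framework of Yeh et al. [1] controls both by applying backpressure to virtual interest packets (VIPs), which record the demand for each object.

Cui, Lai, Yeh and Liu [2], building on [3], proposed two means of lowering delay within this framework. One is the margin between demand and capacity. The other is information from beyond one hop, which enters their algorithms through a bias function. Their theorems concern stability and utility, and the improvement in delay is shown by simulation.

This leaves open how close a distributed algorithm can come to the delay of a controller that sees the whole network, and how the answer depends on the margin and on the reach of its information. An upper bound must handle an arbitrary centralized controller. A lower bound must cover algorithms that keep memory, relay messages and know the demand statistics.

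We answer both questions in the worst case. Let the distributed algorithm have $\kappa$ times the resources of the centralized one, and let its information travel $R$ hops per slot. Theorems 1 and 2 show that the factor lost in delay is

$$(\Delta/R)^{1/\lfloor\kappa\rfloor},$$

up to constants depending on $\kappa$ and a factor $O(1+(\log N)/R)$. The latter factor is absent when $\kappa<2$.

The exponent changes only at integer margins. For $\kappa<2$, no algorithm has a better order of guarantee than simply waiting for global information. Doubling the resources takes a square root of the loss, and tripling them takes a cube root. Theorem 3 shows that, for non-integer $\kappa$ and time-shared caches, the same exponent governs the cost of not knowing the future.

These results are asymptotic and concern the virtual plane. Our distributed algorithm uses a shared random seed and unrestricted messages and computation. The lower bounds use object-dependent sets of allowed links, as permitted in [2], and demand that is correlated across nodes and slots. They make no claim about the independent arrivals analyzed in [2].

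Work on biased backpressure, including learned biases [4], proves stability and largely evaluates delay numerically. The value of local information has been quantified for static linear programs [5], [6], and for buffer sizes on single-destination lines and trees [7], [8]. Comparing algorithms that have unequal resources is standard in online scheduling [9]. For average packet delay, no constant competitive ratio is possible on a line without extra speed [10]. Constant extra speed suffices for rooted trees [11], single-hop reconfigurable networks [12], and rate constraints with a substitutes property [13]. For file transfers with end-to-end bandwidth allocation, a logarithmic capacity factor suffices [14]. For general packing constraints, the lower bounds in [15], [16] are for schedulers that do not know job sizes. To our knowledge, neither the tradeoff of Theorems 1 and 2 nor the ratio in Theorem 3 appears in this literature.

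## II. Network Model

We use the network of [2], with all quantities measured in objects. The graph $\mathcal G=(\mathcal N,\mathcal L)$ is connected and has $N\ge2$ nodes, $L$ directed links and diameter $\Delta$. Every link has a reverse link. Link $(a,b)$ can carry $c_{ab}>0$ VIPs per slot, a number determined by the data capacity of $(b,a)$. Node $n$ can cache $L_n$ objects and can read each cached object $r_n$ times per slot.

Each object $k$ in a finite catalog has a source $src(k)$ and a set $\mathcal L^k$ of allowed links. Requests for $k$ arrive only at nodes other than $src(k)$ that have an allowed path to it.

## III. VIP Framework

### A. Dynamics, Margin and Cost

At the start of slot $t\ge1$, an amount $A_n^k(t)\ge0$ of VIPs for object $k$ arrives at node $n$. We call this amount a *cohort*. As in [2], VIPs are divisible, and sums over VIPs are weighted by amount.

In each slot, a VIP waits, crosses one allowed link, or is served by the cache at its current node. A VIP that has not yet moved may instead be dropped, which models congestion control. A VIP leaves when it is served, is dropped, or reaches its source. Actions specify which cohorts they affect. A rule stated only in terms of VIP counts can be completed by first-in-first-out order.

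Let $\mu_{ab}^k(t)$ be the amount forwarded on $(a,b)$, and let $s_n^k(t)$ be the number of copies of $k$ cached at $n$. An algorithm has *margin* $\kappa\ge1$ if

$$\sum_k\mu_{ab}^k(t)\le\kappa c_{ab},\qquad 0\le s_n^k(t)\le\kappa,\qquad \sum_k s_n^k(t)\le\kappa L_n, \tag{1}$$

and the cache at $n$ serves at most $r_ns_n^k(t)$ VIPs for $k$. The states $s_n^k(t)$ are integers, except in Section VI. For $\kappa=1$, these are the resource constraints of [2]. As there, cache contents can change freely and VIPs are not aggregated. We count one slot for a cache read.

The *delay* of a VIP is the number of slots in which it is present, including the first and the last. Its *cost* is its delay, plus a penalty $w\in[0,\infty]$ if it is dropped. The penalty may depend on the origin and the object, and represents lost linear utility. Setting $w=\infty$ forbids dropping.

Let $J(t)$ be the total cost of the VIPs that arrive by slot $t$, and let $J=J(\infty)$. Without dropping, $J$ is the sum of all VIP counts over all slots.

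### B. Information Radius

A *centralized* algorithm bases its actions in slot $t$ on all arrivals up to slot $t$.

**Definition 1.** An algorithm has *radius* $R$, a positive integer, if the actions of node $n$ in slot $t$ depend only on a shared random seed and on the arrivals $A_{n'}^k(\tau)$ with

$$\tau\le t,\qquad \operatorname{dist}(n,n')\le R(t-\tau+1). \tag{2}$$

The network is known to all nodes, and arrivals are independent of the seed.

Condition (2) describes what nodes learn when, in every slot, they tell everything they know to all nodes within $R$ hops. Under a rule that reads VIP counts within $h$ hops, influence spreads at most $h+1$ hops per slot, so the rule has radius at most $h+1$. In particular, the algorithms of [2] with the minimum next-hop bias have radius at most 3.

## IV. Localized VIP Control

In this section, we convert any centralized algorithm $\pi$ with margin 1 into an algorithm with radius $R\le\Delta$ and margin $\kappa$. If $\pi$ is randomized, its seed is included in the shared seed. Set

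$$m=\lfloor\kappa\rfloor,\qquad \gamma=\max\{2,\lceil(\Delta/R)^{1/m}\rceil\},\qquad D_0=0,\qquad D_j=3\gamma^j\quad(1\le j\le m).$$

### A. Random Cells

We use the random partition of Calinescu, Karloff and Rabani [17]. Its short proof is included in Appendix A.

**Lemma 1.** For every $x\ge1$, there is a random partition of $\mathcal N$ into clusters with the following properties. Any two nodes of a cluster are at most $x$ hops apart in $\mathcal G$. The ends of each link are separated with probability at most $2(1+\ln N)/x$.

For each $1\le j<m$, draw such a partition with $x=R\gamma^j$. Also draw one offset uniformly from $\{0,\dots,\gamma^{m-1}-1\}$. A *$j$-frame* is an interval of $\gamma^j$ slots whose first slot equals the offset modulo $\gamma^j$. A *$j$-cell* is the product of a cluster of the $j$th partition and a $j$-frame.

### B. Localized Forwarding, Caching and Congestion Control Algorithm

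**Algorithm 1.** Divide the resources among $m$ layers, each with margin 1. All VIPs are initially passed to layer 1. A VIP waits at its origin until a layer moves, serves or drops it.

**Congestion Control:** If a VIP passed to layer $j$ has $w\le D_j$, drop it $D_{j-1}$ slots after its arrival. Otherwise, offer it to layer $j$.

**Local Forwarding and Caching ($j<m$):** For each $j$-cell, consider the offered VIPs that arrived in the cell, with their original arrival times. Give each the weight $\min\{w,D_{j+1}\}$. Find a margin-1 schedule that serves the greatest weight using only the slots, caches and internal links of the cell. Break ties by a fixed rule. Execute this schedule $D_j$ slots late, moving only the VIPs that it serves. Pass the others to layer $j+1$.

**Global Forwarding and Caching ($j=m$):** Simulate $\pi$ on the entire arrival sequence. Copy its cache states $D_m$ slots late. With the same lag, copy its actions on each cohort, scaled by the fraction of that cohort offered to layer $m$.

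**Remark 1.** Solving problems separately on random clusters is a standard device in local optimization [6]. Here it is applied in both space and time. The local layers need not know what $\pi$ does, because the part of its schedule that lies within a cell is one of the schedules they consider.

### C. Delay Performance

**Theorem 1 (Localization).** Let $\beta=1+2(1+\ln N)/R$. Algorithm 1 has radius $R$ and margin $\lfloor\kappa\rfloor$. For every arrival sequence and every $t$,

$$\mathbb E[J(t)]\le 13\,\bigl(1+(m-1)\beta\bigr)\left(\frac{\Delta}{R}\right)^{1/m}\mathbb E\bigl[J_\pi(t+\gamma^{m-1})\bigr]. \tag{3}$$

*Proof:* See Appendix A.

The factor in (3) does not depend on the catalog, the capacities, the cache sizes or the load. Dividing by $t$ gives the same comparison of long-run average costs under any arrival process. Thus $\pi$ may be an optimal centralized policy for that process, or an enhanced VIP algorithm whose bias uses all counts in the network.

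## V. Limits of Information Beyond One Hop

We now show that the exponent in (3) cannot be improved.

**Theorem 2 (Converse).** Let $m\ge1$ be an integer, let $1\le\kappa<m+1$, and set

$$p=\left\lceil\frac{5(m+1)}{m+1-\kappa}\right\rceil.$$

For all integers $\Delta\ge R\ge1$, there exist

- a network with diameter $\Delta$, $O(pm\Delta)$ nodes, unit link capacities, no caches and no dropping,
- a finite random arrival sequence, and
- a deterministic centralized algorithm $\pi$ with margin 1,

such that every algorithm with radius $R$ and margin $\kappa$ satisfies

$$\mathbb E[J]\ge\frac{1}{1800\,p^6}\left(\frac{\Delta}{R}\right)^{1/m}\mathbb E[J_\pi]. \tag{4}$$

This holds even if the algorithm knows $\pi$ and the law of the arrivals.

*Proof:* See Appendix B.

Taking $m=\lfloor\kappa\rfloor$ matches Theorem 1 up to $\beta$ and constants depending on $\kappa$. For fixed $\kappa$, the bounds agree within a constant factor when $\kappa<2$ or $R\ge\ln N$. Taking $m=\lfloor2\kappa\rfloor$ gives $p\le10$, so a guarantee of a factor $\rho\ge2$ requires

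$$\kappa=\Omega\!\left(\frac{\log(\Delta/R)}{\log\rho}\right).$$

Consequently, no bias function with bounded reach is within a constant factor of centralized control on all networks and demands, at any constant margin.

The construction has $m+1$ classes of traffic on widely separated time scales. A controller that sees a distant early sign of a popularity change can route the classes so that they never collide. A distributed controller must choose routes before this information reaches it, or miss the opportunity. Almost all traffic that it forwards promptly then meets on the same links, whose load approaches $m+1>\kappa$.

## VI. Comparison with the Offline Optimum

We next compare a centralized algorithm with a margin-1 schedule that knows all future arrivals. In this section, the arrival sequence is finite and dropping is forbidden. Caches may be time-shared within a slot, so the states in (1) are real. Let $J^*$ be the infimum of the total delay over margin-1 schedules.

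There are three kinds of *resources* $e$, each with a capacity $c_e$:

- a link $(a,b)$, with capacity $c_{ab}$;
- a pair $(n,k)$, with capacity $r_n$;
- a cache $n$, with capacity $r_nL_n$.

A *route* is an allowed walk that ends at the source or with a cache read. Its length is its number of steps. A read uses both the pair and the cache. For non-integer $\kappa>1$, set $m=\lfloor\kappa\rfloor$ and

$$C=\sum_{(a,b)}c_{ab}+\sum_nr_nL_n,\qquad M=\frac{C}{\min_{(a,b)}c_{ab}},\qquad \epsilon=\frac{\kappa-m}{2(\kappa+m)},$$

$$\eta=\max\{8,(M/\epsilon)^{1/m}\},\qquad \theta_j=C\eta^{-j}.$$

**Algorithm 2.** Run $m$ layers, each with $\kappa/m$ times the capacity of every resource. Frames are now chosen adaptively. The 0-frames are single slots, and each $j$-frame is a union of consecutive $(j-1)$-frames.

**Batching:** Whenever a $(j-1)$-frame closes, let $I$ be the interval since the previous $j$-frame closed. The *batch* consists of the VIPs that arrived in $I$ and were not accepted by lower layers. Assign as much of it as possible to routes of length at most $\epsilon|I|$, with load at most $(1+\epsilon)c_e|I|$ on each resource.

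Close $I$ if $|I|\ge\eta^j$ and the unassigned amount is at most $\theta_j|I|$. On closing, layer $j$ accepts the assigned VIPs. Layer $m$ also accepts the rest, and assigns them simple allowed paths to their sources.

**Forwarding and Caching:** Each layer serves its accepted batches one at a time, in order. It releases the batch of $I$ uniformly over $\lceil(1-2\epsilon)|I|\rceil$ slots. Released VIPs never wait.

**Theorem 3 (Competitive Ratio).**

(i) For every non-integer $\kappa>1$, Algorithm 2 has margin $\kappa$ and satisfies

$$J\le 321\,\eta\,\epsilon^{-2}J^*=O_\kappa\bigl(M^{1/\lfloor\kappa\rfloor}\bigr)J^*.$$

(ii) For every $\kappa\ge1$, there is $c_\kappa>0$ with the following property. For every $L\ge2$, some cacheless network with at most $L$ unit-capacity links has a random arrival sequence on which every centralized algorithm with margin $\kappa$, randomized or not, satisfies

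$$\mathbb E[J]\ge c_\kappa L^{1/\lfloor\kappa\rfloor}\,\mathbb E[J^*].$$

*Proof:* See Appendix C.

In a cacheless network with equal capacities, $M=L$. The optimal competitive ratio for such networks is therefore $\Theta_\kappa(L^{1/\lfloor\kappa\rfloor})$ at every non-integer margin.

## VII. Conclusion

We have determined the worst-case delay cost of distributed VIP control at each fixed margin, up to a logarithmic factor. It is $(\Delta/R)^{1/\lfloor\kappa\rfloor}$: wider information reduces the base, while margin reduces the exponent. It remains to determine the corresponding cost under independent arrivals or bounded message sizes, and the offline ratio at integer margins.

## Appendix A: Proof of Theorem 1

*Proof of Lemma 1.* Draw a radius uniformly from $\{0,\dots,\lfloor x/2\rfloor\}$, and order the nodes uniformly at random. Assign each node to the first node whose ball of that radius contains it. The distance bound follows.

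Fix a link, and list all nodes by nondecreasing distance from its pair of ends. If the ends are separated, the first ball to meet the pair contains exactly one end. Suppose its center is $i$th on the list. Then the radius equals the distance from that center to the pair, and the center precedes the $i-1$ earlier members of the list in the random order. This has probability at most $2/(xi)$. Summing over $i$ proves the lemma. ∎

We now prove the theorem.

*Margin.* Distinct $j$-cells never use the same link or cache in the same slot, and all are delayed equally. Each local layer thus has margin 1. The global layer uses no more resources than $\pi$. The sum of the layers satisfies (1) with margin $m$.

*Radius.* Frames are nested. By induction on $j$, the schedule of a $j$-cell depends only on the seed and on arrivals during its frame, at distance at most

$$R(\gamma+\dots+\gamma^j)\le2R\gamma^j$$

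from each node of its cluster. By (2), every node of the cluster can compute the schedule $3\gamma^j=D_j$ slots after the frame starts. This is early enough both to execute it and to drop VIPs passed to layer $j+1$.

The actions of the global layer in slot $t+D_m$ depend only on arrivals up to slot $t+\gamma^{m-1}$. Since $R\gamma^m\ge\Delta$, all nodes know these arrivals in time.

*Cost.* Condition on the seed of $\pi$, and write $J'=J_\pi(t+\gamma^{m-1})$. We may assume $J'<\infty$. Let $X_j$ be the sum of $\min\{w,D_j\}$ over the VIPs that arrive by slot $t$ and are passed to layer $j$. There are three possible outcomes for a VIP.

- It is dropped on being passed to layer $j$. Then $D_{j-1}\le w\le D_j$, and its cost is $1+D_{j-1}+w\le1+2\min\{w,D_j\}$.
- It is served by layer $j<m$. Then $w>D_j$, and its cost is at most $D_j+\gamma^j\le2\min\{w,D_j\}$.
- It is offered to layer $m$. Then its cost exceeds its cost under $\pi$ by $D_m=\min\{w,D_m\}$.

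Every VIP costs at least 1 under $\pi$. Hence

$$J(t)\le J'+2\sum_{j=1}^mX_j,\qquad X_1\le3\gamma J'. \tag{5}$$

Fix a $j$-cell with $j<m$. Retain those trajectories of $\pi$ that start in the cell and are served without leaving it. Scale the trajectories of each cohort by the fraction of that cohort offered to layer $j$. Together with the cache states of $\pi$, this is a feasible schedule for the cell.

The algorithm serves at least as much weight as this schedule does. The weight it passes on is therefore at most the weight of the cell's VIPs that $\pi$ either drops or serves after they leave the cell.

A VIP dropped by $\pi$ has weight at most $w$, which is at most its cost under $\pi$. A VIP served with delay $d$ occupies $d$ slots and crosses at most $d$ links. By the random offset and Lemma 1, it leaves its cell with probability at most

$$\frac{d}{\gamma^j}+\frac{2d(1+\ln N)}{R\gamma^j}=\frac{\beta d}{\gamma^j}.$$

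Its weight is at most $3\gamma^{j+1}$. Every cell that meets the first $t$ slots ends by slot $t+\gamma^{m-1}$. Summing over these cells gives $\mathbb E[X_{j+1}]\le3\gamma\beta J'$. By (5),

$$\mathbb E[J(t)]\le\bigl(1+6\gamma(1+(m-1)\beta)\bigr)J'.$$

Since $\gamma\le2(\Delta/R)^{1/m}$, this proves (3). ∎

## Appendix B: Proof of Theorem 2

The choice of $p$ gives $p\ge6$ and

$$\kappa\le(m+1)(1-5/p). \tag{6}$$

Set $\Gamma_0=(\Delta/(12R))^{1/m}/(15p^4)$. The factor in (4) is at most $\Gamma_0/(10p^2)$.

If $\Gamma_0<p$, this factor is less than 1. A path of $\Delta$ hops, with a single request one hop from its source, then proves the claim.

Otherwise, let $\Gamma$ be the largest multiple of $p$ not exceeding $\Gamma_0$. Then $\Gamma\ge\Gamma_0/2$, so it suffices to prove a ratio of $\Gamma/(5p^2)$. Define

$$\Sigma=\{1,\dots,15p^3\}\times\mathbb Z_p,\qquad Q=|\Sigma|^m,\qquad T_\ell=Q\Gamma^\ell\quad(0\le\ell\le m+1).$$

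Note that $12RT_m\le\Delta$.

### 1. A combinatorial lemma

The following lemma will prevent a VIP from recovering from a wrong route by waiting briefly.

**Lemma 2.** Let $g=\Gamma/p$. There is a map $\omega:\{0,\dots,\Gamma-1\}^2\to\{1,\dots,15p^3\}$ for which no indices

$$i<i_1\le\dots\le i_g,\qquad b_1<\dots<b_g$$

satisfy $\omega(i_h,b_h)=\omega(i,b_h)$ for all $h$.

*Proof.* Choose the entries independently and uniformly. The columns $b_h$ are distinct, so each choice of indices satisfies the equalities with probability $(15p^3)^{-g}$. The number of choices is at most

$$\binom{\Gamma}{g}\binom{\Gamma+g}{g+1}\le(ep)^g\,p\,(2ep)^g<(15p^3)^g.$$

A union bound proves the lemma. ∎

For an integer $b\ge0$, an index $0\le i<\Gamma$ and $u\in\mathbb Z_p$, write

$$\phi_b(i,u)=(\omega(i,b\bmod\Gamma),\,u)\in\Sigma.$$

### 2. The network

Traffic has *levels* $\ell=0,\dots,m$. There are $p$ disjoint *tracks*, indexed by $x\in\mathbb Z_p$. Each track has junctions $0,\dots,T_m$. Consecutive junctions are joined by a *stage*, which consists of $m+2$ internally disjoint two-hop paths: one *shared lane*, and one *private lane* for each level.

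Divide each track into $\Gamma^m$ *blocks* of $Q$ consecutive stages, numbered from 0. Label the stages of each block bijectively by the vectors $\sigma=(\sigma_1,\dots,\sigma_m)\in\Sigma^m$.

For each level $\ell$, divide the block numbers into consecutive *$\ell$-segments* of $\Gamma^\ell$ blocks. Each $\ell$-segment has one entry node and one source node, common to all tracks. For each track, a separate *feeder* path of $2T_\ell$ hops leads from the entry to the segment's first junction. One link leads from the segment's last junction on that track to the source. Add all reverse links, and give every link capacity 1.

This graph is the *core*. Its number of directed links is at most

$$2p\bigl(2(m+2)+3(m+1)\bigr)T_m\le24\,pm\,T_m. \tag{7}$$

Every core node is within $6T_m$ hops of the unique level-$m$ entry. Attach a path to this entry, with its length chosen to make the diameter exactly $\Delta$. The path has at least $\Delta-6T_m>RT_m$ hops. Call its far end the *remote node*. By (7), the network has $O(pm\Delta)$ nodes.

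Give junction $y$ position $2y$. Extend positions to the core so that each forward hop increases position by one. The *clock* of a core node in slot $t$ is $t-(2T_m+1)$ minus its position. A VIP has the clock of the node it occupies. Its clock is therefore unchanged when it moves forward, and increases by one when it waits.

### 3. The arrivals

Divide the clock values $0,\dots,T_{m+1}-1$ into consecutive *$\ell$-periods* of length $T_\ell$. For $\ell\le m$, the *index* of an $\ell$-period is its place, from 0 to $\Gamma-1$, within its $(\ell+1)$-period.

For each $1\le\ell\le m$, each $\ell$-segment $S$ and each $\ell$-period $I$, draw $\xi(S,I)$ independently and uniformly from $\mathbb Z_p$. For a block $b\in S$ and a clock value $\tau\in I$, define

$$z_\ell(b,\tau)=(\text{index of }I,\ \xi(S,I)).$$

At each clock value $\tau\in\{0,\dots,T_{m+1}-1\}$, the entry of each $\ell$-segment $S$, for $0\le\ell\le m$, receives one request for each of the $p$ objects

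$$(S,\,i,\,a,\,z_{\ell+1},\dots,z_m),\qquad a\in\mathbb Z_p.$$

Here $i$ is the index of the $\ell$-period containing $\tau$, and $z_j=z_j(b,\tau)$, which is the same for all $b\in S$. The catalog contains all tuples of this form, so it does not depend on the random draws.

Such an object is stored at the source of $S$. Its allowed links form $p$ internally disjoint forward paths from the entry, one through each track. On track $x$, at the stage labeled $\sigma$ in block $b$, the path uses the shared lane exactly when

$$\sigma_j=\phi_b(z_j)\ \text{ for all }j>\ell,\qquad\text{and}\qquad \bigl(\ell=0\ \text{ or }\ \sigma_\ell\ne\phi_b(i,a-x)\bigr). \tag{8}$$

Otherwise it uses the private lane of level $\ell$. The choice of track is thus final once a VIP leaves its entry.

Call $\xi(S,I)$ *due* in the slot in which the entry of $S$ has clock $\min I$. In each slot in which some variables are due, the remote node receives one request. The name of the requested object encodes the values of those variables, and its source is the neighbor of the remote node. All possible such names belong to the catalog.

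Let $Z=p\Gamma^mT_{m+1}$. The total amount of level-$\ell$ traffic is $Z/\Gamma^\ell$.

### 4. The centralized algorithm

Algorithm $\pi$ reads each variable from the remote arrivals when it is due. For $\ell\ge1$, it sends a request with label $a$, arriving at the entry of $S$ during $I$, onto track $x=a-\xi(S,I)$. At level 0 it uses $x=a$. No request waits. On histories outside the support of the arrivals, $\pi$ may follow any feasible rule.

For each level and clock value, exactly one request crosses each stage of each track. Feeders, private lanes and exit links therefore have load at most 1.

Under $\pi$, we have $(i,a-x)=z_\ell(b,\tau)$ for $\ell\ge1$. By (8), the shared lane of a stage is used at clock $\tau$ by only one level. That level is the largest $j$ with $\sigma_j\ne\phi_b(z_j(b,\tau))$, or 0 if there is none. Thus $\pi$ has margin 1.

A level-$\ell$ request has delay $4T_\ell+1$. There are at most $T_{m+1}+4T_m\le Z$ remote requests, each with delay 1. Hence

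$$J_\pi\le(m+1)(4Q+1)Z+Z\le5(m+1)QZ. \tag{9}$$

### 5. An arbitrary distributed algorithm

Fix an algorithm with radius $R$ and margin $\kappa$. Consider a level-$\ell$ VIP with label $a$ that arrives at the entry of $S$ during the $\ell$-period $I$. Call it

- *late* if it waits more than $T_{\ell+1}/p$ slots in total;
- *marginal* if it arrives in the last $T_{\ell+1}/p$ clock values of its $(\ell+1)$-period;
- *lucky* if $\ell\ge1$ and it leaves the entry during $I$ for track $a-\xi(S,I)$;
- *regular* if it is none of these.

Let $y_\ell$ be the expected late fraction at level $\ell$. The marginal fraction is $1/p$.

**The expected lucky fraction is at most $1/p$.** Suppose $\xi(S,I)$ is due in slot $t^*$. The clock of the entry lies in $I$ during slots $t^*,\dots,t^*+T_\ell-1$. The remote node is more than $RT_m$ hops away. By (2), its arrival in slot $t^*$ cannot affect the entry during these slots.

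The only other arrivals that depend on $\xi(S,I)$ belong to lower levels, in segments within $S$, at clock values in $I$. The positions of their entries exceed that of the entry of $S$ by at least $2T_\ell-2T_{\ell-1}\ge T_\ell$. They therefore occur no earlier than slot $t^*+T_\ell$.

It follows that the actions of the entry during $I$ are independent of $\xi(S,I)$, which proves the claim. The expected regular fraction at level $\ell$ is thus at least $1-2/p-y_\ell$.

**Regular VIPs compete for the same links.** Fix a track, a block $b$ and a 1-period $P$. Each $z_j(b,\cdot)$ is constant on $P$. Call the stage with label

$$\sigma_j=\phi_b(z_j(b,P)),\qquad 1\le j\le m,$$

the *hot stage* of this triple. A VIP scores a *hit* in block $b$ if its clock stays within one 1-period throughout the block and it uses the shared lane of the corresponding hot stage.

The first link of that lane carries at most $\kappa T_1$ VIPs during $P$. There are $Z/T_1$ triples, so

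$$\text{the total amount of hits is at most }\kappa Z. \tag{10}$$

We claim that each regular level-$\ell$ VIP scores at least $(1-2/p)\Gamma^\ell$ hits. It is neither late nor marginal, so its clock never leaves the $(\ell+1)$-period of its arrival. The first condition in (8) therefore holds at every hot stage it encounters. For $\ell=0$, this proves the claim.

Let $\ell\ge1$. The VIP waits at most $T_1\Gamma^\ell/p$ slots, and $\Gamma^\ell/p$ is an integer. Its clock therefore changes 1-period in at most $\Gamma^\ell/p$ blocks.

In any other block $b$, let $I'$ be its current $\ell$-period, with index $i'\ge i$. By (8), it fails to score only if

$$\phi_b(i,a-x)=\phi_b(i',\xi(S,I')).$$

If $i'=i$, the VIP left the entry during $I$ and $a-x=\xi(S,I)$. It would then be lucky. Hence $i'>i$ and

$$\omega(i',b\bmod\Gamma)=\omega(i,b\bmod\Gamma).$$

Within one 1-segment, $b\bmod\Gamma$ increases and $i'$ never decreases. Lemma 2 allows fewer than $\Gamma/p$ such failures in each of the $\Gamma^{\ell-1}$ 1-segments that the VIP crosses. In total, it fails to score in at most $2\Gamma^\ell/p$ blocks, as claimed.

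**Some traffic must be late.** Taking expectations in (10) and dividing by $Z$,

$$\kappa\ge\sum_{\ell=0}^m\Bigl(1-\frac2p\Bigr)\Bigl(1-\frac2p-y_\ell\Bigr)\ge(m+1)\Bigl(1-\frac4p\Bigr)-\sum_{\ell=0}^my_\ell.$$

By (6), $\sum_\ell y_\ell\ge(m+1)/p$. Counting only the delay of late VIPs,

$$\mathbb E[J]\ge\sum_{\ell=0}^my_\ell\,\frac{Z}{\Gamma^\ell}\,\frac{T_{\ell+1}}{p}\ge\frac{(m+1)QZ\,\Gamma}{p^2}.$$

Together with (9), this gives the ratio $\Gamma/(5p^2)$. ∎

## Appendix C: Proof of Theorem 3

### 1. Proof of part (i)

*Feasibility.* We have $\epsilon<1/6$ and $M\ge L\ge N$. Also,

$$\theta_m\le\epsilon\min_{(a,b)}c_{ab},\qquad \epsilon\eta^m\ge N.$$

The additional paths of layer $m$ therefore have length at most $\epsilon|I|$, and add at most $\epsilon c_e|I|$ to the load of any link.

Uniform release places a load of at most

$$\frac{1+2\epsilon}{1-2\epsilon}\,c_e=\frac{\kappa}{m}\,c_e$$

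on resource $e$ per slot, so the total margin is $\kappa$. Serving the batch of $I$ takes at most $\lceil(1-2\epsilon)|I|\rceil+\epsilon|I|-1\le(1-\epsilon)|I|$ slots. Every frame eventually closes, because the total demand is finite.

*Batch sizes.* Fix any margin-1 schedule, with total delay $\hat J$. Let $Y(I,x)$ be the amount of VIPs that arrive in $I$ and have delay greater than $x$ in this schedule. Let $Y(x)$ be the corresponding amount over all slots.

The VIPs that arrive in $I$ and have delay at most $\epsilon|I|$ use routes of at most that length. All their steps fall within $(1+\epsilon)|I|$ slots, so their routes satisfy the load constraints of the batching step. Restricting them to the batch shows that

$$\text{the unassigned amount for }I\text{ is at most }Y(I,\epsilon|I|). \tag{11}$$

Consequently, the total amount $B_j$ that reaches layer $j$ satisfies $B_j\le Y(\epsilon\eta^{j-1})$. For $j=1$, this holds because every delay is at least 1. Summing a geometric series for each VIP gives

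$$\sum_{j=1}^m\eta^jB_j\le\frac{8\eta}{7\epsilon}\,\hat J. \tag{12}$$

The batch of a closed $j$-frame $I$ has size at most $2\theta_{j-1}|I|$. For $j\ge2$, this follows from the closing rule of layer $j-1$. For $j=1$, every assigned VIP uses a link or a cache, so the size is at most $((1+\epsilon)C+\theta_1)|I|\le2\theta_0|I|$.

*Waiting within a layer.* Call a $j$-frame, $j\ge1$, *long* if its length exceeds $2\eta^j$. Write the frames of layer $j$ as $I_h=[v_{h-1},v_h)$. Batch $g$ finishes by time

$$\max_{h\le g}\{v_h+(1-\epsilon)(v_g-v_{h-1})\}.$$

Each of its VIPs therefore has delay at most

$$2\max_{h\le g}\{|I_h|-\epsilon(v_g-v_h)\}\le4\eta^j+2\sum_{h\le g:\ I_h\text{ long}}\bigl(|I_h|-\epsilon(v_g-v_h)\bigr)^+.$$

Comparison with an integral gives

$$\sum_{g\ge h}|I_g|\bigl(|I_h|-\epsilon(v_g-v_h)\bigr)^+\le|I_h|^2\Bigl(1+\frac1{2\epsilon}\Bigr)\le\frac{|I_h|^2}{\epsilon}.$$

Give a long $j$-frame $I$ the *charge* $\theta_j|I|^2$, and let $F$ be the total charge over all layers. The bound on batch sizes and (12) yield

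$$J\le\frac{5\eta}{\epsilon}\,\hat J+\frac{4\eta}{\epsilon}\,F. \tag{13}$$

*Bounding the charge.* Call a long $j$-frame $I$ *witnessed* if

$$Y(I,\epsilon|I|/2)>\theta_j|I|/2.$$

Let $I$ be long, let $I''$ be its last $(j-1)$-frame, and let $I'=I\setminus I''$. If $|I'|\ge|I|/2$, then $|I'|>\eta^j$, and yet $I'$ was not closed. Its unassigned amount thus exceeded $\theta_j|I'|$. By (11), $I$ is witnessed.

If $I$ is not witnessed, it follows that $|I''|>|I|/2>\eta^j$. Then $j\ge2$ and $I''$ is long. Since $\eta\ge8$, the charge of $I$ is at most half that of $I''$. Repeating this step leads to a witnessed frame. Each frame lies in only one frame of the next layer, so $F$ is at most twice the total charge of witnessed frames.

Now fix $i\ge0$, and consider the witnessed frames with $2^i\le|I|<2^{i+1}$. Any two are nested or disjoint. Let $I^*$ be a maximal interval in this family. Let $I_0\subseteq I^*$ be a member whose layer $j_0$ is lowest. Frames of one layer are disjoint, so the sum over members contained in $I^*$ satisfies

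$$\sum\theta_j|I|\le\frac87\theta_{j_0}|I^*|\le\frac{16}{7}\theta_{j_0}|I_0|\le5\,Y(I^*,\epsilon2^{i-1}).$$

The maximal intervals are disjoint, so the family has charge at most $10\cdot2^i\,Y(\epsilon2^{i-1})$. A VIP with delay $d$ contributes only when $2^i<2d/\epsilon$, and hence contributes at most $40d/\epsilon$ over all $i$.

Therefore $F\le80\hat J/\epsilon$. By (13), $J\le321\,\eta\,\epsilon^{-2}\hat J$. Taking the infimum over margin-1 schedules proves part (i).

### 2. Proof of part (ii)

Use the core of Appendix B, with $m=\lfloor\kappa\rfloor$ and the corresponding $p$. Omit the attached path and the remote requests. The schedule of $\pi$ remains feasible offline, so (9) bounds $J^*$.

Now no arrival anywhere depends on $\xi(S,I)$ until the clock of the entry of $S$ has left $I$. The bound on lucky VIPs therefore holds for every centralized algorithm. This was the only step that used the radius, so

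$$\mathbb E[J]\ge\frac{\Gamma}{5p^2}\,\mathbb E[J^*].$$

By (7), we may take $\Gamma$ to be the largest positive multiple of $p$ with $24pm(15p^4\Gamma)^m\le L$. This gives $\Gamma=\Omega_\kappa(L^{1/m})$. If no such multiple exists, then $L$ is bounded in terms of $\kappa$. A single request on a two-node network then suffices, after decreasing $c_\kappa$. ∎

## References

[1] E. Yeh, T. Ho, Y. Cui, M. Burd, R. Liu, and D. Leong, "VIP: A framework for joint dynamic forwarding and caching in named data networks," *ACM ICN*, 2014. Extended version: arXiv:1310.5569.

[2] Y. Cui, F. Lai, E. Yeh, and R. Liu, "Enhanced VIP algorithms for forwarding, caching, and congestion control in named data networks," arXiv:1607.03270, 2016.

[3] Y. Cui, E. Yeh, and R. Liu, "Enhancing the delay performance of dynamic backpressure algorithms," *IEEE/ACM Trans. Networking*, 2016.

[4] Z. Zhao et al., "Biased backpressure routing using link features and graph neural networks," arXiv:2407.09753, 2024.

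[5] C. Papadimitriou and M. Yannakakis, "Linear programming without the matrix," *STOC*, 1993.

[6] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "The price of being near-sighted," *SODA*, 2006.

[7] S. Dobrev, M. Lafond, L. Narayanan, and J. Opatrny, "Optimal local buffer management for information gathering with adversarial traffic," *SPAA*, 2017.

[8] B. Patt-Shamir and W. Rosenbaum, "The space requirement of local forwarding on acyclic networks," *PODC*, 2017.

[9] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *J. ACM*, 2000.

[10] A. Antoniadis et al., "Packet forwarding algorithms in a line network," *LATIN*, 2014.

[11] S. Im and B. Moseley, "Scheduling in bandwidth constrained tree networks," *SPAA*, 2015.

[12] M. Dinitz and B. Moseley, "Scheduling for weighted flow and completion times in reconfigurable networks," arXiv:2001.07784, 2020.

[13] Q. Chen, S. Im, and A. Petety, "Online scheduling via gradient descent for weighted flow time minimization," *SODA*, 2025.

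[14] A. Goel, M. Henzinger, S. Plotkin, and É. Tardos, "Scheduling data transfers in a network and the set scheduling problem," *J. Algorithms*, vol. 48, 2003.

[15] S. Im, J. Kulkarni, and K. Munagala, "Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints," *J. ACM*, 2018.

[16] "Nonclairvoyant polytope scheduling via monotone prices," arXiv:2612.44681.

[17] G. Calinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SODA*, 2001.
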